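\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rf}[1]{\par\smallskip\noindent\textsc{#1}}
\begin{document}

\begin{center}
{\LARGE\textsc{Counts without Time Stamps: Minimax Rates for Testing Integrated ACD from Independent Trading Sessions}}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
\textsc{Abstract}
\end{center}

{\small Likelihood-based tests of whether an autoregressive conditional duration (ACD) process is integrated, or has infinite mean, use every duration in the sample. We determine what can be achieved when only the number of events is recorded, in each of $K$ independent sessions of length $t$. We consider the ACD(1,1) model with innovations that have finite variance and an $L^1$-H\"older density. The parameters lie in a thin compact neighbourhood of a sufficiently long segment of the line $\alpha+\beta=1$, and $2\le K\le t^{\nu}$ for some $\nu>0$.

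The smallest detectable value of $|\alpha+\beta-1|$ is of order $1/(\sqrt K\log t)$ for $K\le\log^2t$. It stays at $1/\log^2t$ for $\log^2t\le K\le\log^4t$, and it is $1/\sqrt K$ thereafter. We prove lower bounds for all tests and construct tests that attain them. The plateau disappears when $\beta$ and the innovation law are known. Two counts already give a consistent test, whose null limit is Cauchy and free of nuisance parameters.}

\section{Introduction}

Cavaliere, Mikosch, Rahbek and Vilandt (2025b), henceforth CMRV, recently developed likelihood inference for the integrated case of the ACD model of Engle and Russell (1998). This case had been left open in Cavaliere et al.\ (2024, 2025a). With durations $x_i=\psi_i\varepsilon_i$ and
\begin{equation}
\psi_i=\omega+\alpha x_{i-1}+\beta\psi_{i-1},\label{acd}
\end{equation}
the process is integrated (IACD) if $\alpha+\beta=1$. CMRV show that the number $n(t)$ of events in $[0,t]$ then satisfies $n(t)\log t/t\to_p1/c_0$ for a constant $c_0$. They deduce that the quasi-maximum likelihood estimator converges at rate $\sqrt{t/\log t}$, and they obtain tests of IACD and of infinite expected duration, $\alpha+\beta\ge1$.

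In that theory $n(t)$ serves as a sample size. But the logarithm in its growth rate is itself a symptom of integration, so $n(t)$ carries evidence on the hypothesis. This raises the question of how far the data requirements of the tests can be reduced. The question has practical content, since daily numbers of trades are much easier to obtain than time stamps.

We answer it for $K$ independent sessions of length $t$, with one count recorded per session. Under the conditions of Section~\ref{sec:model}, for a sufficiently wide range of $\alpha$ and for $K$ at most a small power of $t$, the minimax separation rate for both hypotheses is
\begin{equation}
\rho(K,t)=\begin{cases}
1/(\sqrt K\log t), & 2\le K\le\log^2t,\\
1/\log^2t, & \log^2t\le K\le\log^4t,\\
1/\sqrt K, & K\ge\log^4t.
\end{cases}\label{rate}
\end{equation}
With few sessions, counts beat the usual parametric rate by a factor $\log t$. The gain then stops. Raising the number of sessions from $\log^2t$ to $\log^4t$ does not improve the order of the detectable departure, whichever test is used.

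The reason is as follows. Up to polynomially small errors, the law of a count depends on three quantities: the tail index $\kappa$ of the durations, a typical level $M$, and a relative dispersion $1/\ell$. Close to integration, the ACD model ties them together by
\begin{equation}
\ell\approx\log M+b+\tfrac12(\kappa-1)\log^2M,\label{heur}
\end{equation}
where $b$ is a bounded function of $(\alpha,\beta)$. From $K$ counts, $\ell$ can be estimated with error $\log t/\sqrt K$. Comparing dispersion with level therefore gives the first rate. When $|\kappa-1|$ falls below the order $1/\log^2t$, the last term in (\ref{heur}) can be imitated by moving along the line $\alpha+\beta=1$, which changes $b$. Only the shape of the distribution is then informative, and it gives the third rate.

Several lines of earlier work are close. Stable limits for sums generated by a fixed stochastic recurrence equation are proved by Guivarc'h and Le Page (2008) and by Bartkiewicz, Jakubowski, Mikosch and Wintenberger (2011). For 1-stable limits of renewal counts, see Gnedin, Iksanov, Negadajlov and R\"osler (2009). Deo, Hurvich, Soulier and Wang (2009) and Cao, Hurvich and Soulier (2017) pass from duration models to counts when the mean is finite. Weak limits at a fixed parameter do not yield (\ref{rate}). We need an approximation that has a polynomial error, is uniform across $\kappa=1$, and holds in total variation. On the statistical side, a logarithmic gain for a stable index, which is lost when a nuisance parameter is freed, is known for discretely sampled L\'evy processes; see A\"it-Sahalia and Jacod (2008) and Brouste and Masuda (2018). We know of no earlier minimax result for ACD models observed through counts.

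Section~\ref{sec:model} gives the model and the distribution of the counts. Section~\ref{sec:tests} contains the tests and the lower bounds, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{The ACD Model Observed through Counts}\label{sec:model}

Let $x_i=\psi_i\varepsilon_i$ for $i\ge1$, with $\psi_i$ given by (\ref{acd}) for $i\ge2$. The $\varepsilon_i$ are i.i.d.\ and positive, with mean one and finite variance. Their density $f_\varepsilon$ is fixed and satisfies, for some $\lambda>0$,
\begin{equation}
\int_{\mathbb R}|f_\varepsilon(x+h)-f_\varepsilon(x)|\,dx=O(|h|^\lambda).\label{holder}
\end{equation}
All exponential, Weibull and gamma laws satisfy (\ref{holder}). The parameter $\theta=(\omega,\alpha,\beta)'$ ranges over
\[
\Theta=\{\theta:\ a\le\omega\le1/a,\ \ a\le\alpha\le1-a,\ \ |\alpha+\beta-1|\le d\}.
\]
Here $a\in(0,1/2)$, and $d\in(0,a/2]$ is a sufficiently small constant that depends only on $a$ and $f_\varepsilon$. The initial value $\psi_1$ is either a fixed positive constant or an independent draw from the stationary law.

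Put $S_n=x_1+\dots+x_n$ and $n(t)=\max\{n\ge0:S_n\le t\}$. The data are $K$ independent copies $N_1,\dots,N_K$ of $n(t)$. Independence corresponds to restarting the recursion on each trading day, as Engle and Russell (1998) do.

Write $A_i=\alpha\varepsilon_i+\beta$ and $m(z)=\E[A_i^z]$. The tail index $\kappa$ is the positive root of $m(\kappa)=1$. We use the abbreviations
\[
L=\log t,\qquad\delta=\kappa-1,\qquad\xi=\delta/\kappa=1-1/\kappa .
\]
Expressions with $\delta$ in a denominator are defined by continuity at $\delta=0$. The letter $C$ denotes constants that do not depend on $\theta$, $t$, $n$ or $K$. A quantity is \emph{polynomially small} if it is $O(t^{-1/C})$ uniformly.

\subsection{Distribution of the number of events}

Let $Z_\kappa$ be the totally skewed stable variable with
\[
\E[e^{-sZ_\kappa}]=\exp\Psi_\kappa(s),\qquad\Psi_\kappa(s)=\frac{s^\kappa-s}{\kappa-1},\qquad\re s\ge0 .
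\]
Denote its distribution function by $F_\kappa$ and its density by $f_\kappa$. The density is positive on $\mathbb R$ if $\kappa\ge1$, and exactly on $(1/\delta,\infty)$ if $\kappa<1$; see Zolotarev (1986).

\begin{lemma}\label{lem:stable}
On $\Theta$, the ratio $\delta/(1-\alpha-\beta)$ lies between two positive constants. There are Lipschitz functions $c_\theta>0$ and $b_\theta$ on $\Theta$ such that, for all $n\ge1$,
\begin{equation}
\sup_{\theta\in\Theta}\sup_{x}\Big|\PP\Big(S_n\le c_\theta\Big\{n^{1/\kappa}x+\frac{n-n^{1/\kappa}}{\delta}+b_\theta n\Big\}\Big)-F_\kappa(x)\Big|\le Cn^{-1/C}.\label{BE}
\end{equation}
The function $c_\theta$ is proportional to $\omega$, and $b_\theta$ does not depend on $\omega$. Under IACD, $c_\theta=\omega/\E[A_i\log A_i]$ and $b_\theta=b(\alpha)$, where $b(\cdot)$ is continuous on $(0,1)$ and $b(\alpha)\to-\infty$ as $\alpha\downarrow0$.
\end{lemma}

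Under IACD, $c_\theta$ is thus the constant $c_0$ of CMRV.

To pass to counts, let $\bar\delta$ and $\bar b$ be the maxima of $|\delta|$ and $|b_\theta|$ on $\Theta$. We take $d$ so small that $\bar\delta\le1/40$ and $\bar b\bar\delta\le1/100$. For
\begin{equation}
|\kappa-1|\le\bar\delta,\qquad t^{1/2}\le M\le t^2,\qquad|b|\le\bar b,\label{class}
\end{equation}
define
\begin{gather}
\ell=bM^\xi+\frac{M^\xi-1}{\delta},\label{ell}\\
\zeta_{\kappa,\ell}(y)=\ell e^{\xi y}(e^{-y}-1)-\frac{e^{\xi y}-1}{\delta},\qquad
G(u)=F_\kappa\big(\zeta_{\kappa,\ell}(\log(u/M))\big),\quad u>0.\label{G}
\end{gather}
Let $\mathcal G_t$ be the class of these functions $G$. Relation (\ref{ell}) is the exact form of (\ref{heur}).

\begin{lemma}\label{lem:count}
Let $t$ be large. Every $G\in\mathcal G_t$ is a survival function. For $\theta\in\Theta$ and $b=b_\theta$, the equation
\begin{equation}
c_\theta M^{1/\kappa}\ell=t\label{M}
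\end{equation}
has a solution $M\in[t^{1/2},t^2]$. Let $G_\theta\in\mathcal G_t$ correspond to any such solution.

\emph{(i)} $\sup_{u>0}|\PP(n(t)\ge u)-G_\theta(u)|$ is polynomially small, uniformly on $\Theta$.

\emph{(ii)} Let $V$ have survival function $G_\theta$. There is an independent integer variable $U$, whose law does not depend on $\theta$, such that the total variation distance between $n(t)$ and $\lfloor V\rfloor-U$ is polynomially small, uniformly over $\theta\in\Theta$ with $|\delta|\le1/L$.
\end{lemma}

A first consequence is the exact error in Lemma 2.1 of CMRV.

\begin{corollary}\label{cor}
For fixed $\theta\in\Theta$ with $\alpha+\beta=1$, as $t\to\infty$,
\[
\log t\,\Big(\frac{c_0\,n(t)\log t}{t}-1\Big)-\log\log t\ \to_d\ \log c_0-b(\alpha)-Z_1 .
\]
\end{corollary}

\section{Testing IACD and Infinite Expectation from Counts}\label{sec:tests}

We consider the hypotheses $\mathsf H_{\rm IACD}:\alpha+\beta=1$ and $\mathsf H_\infty:\alpha+\beta\ge1$. Section~\ref{ss:two} treats two sessions, Section~\ref{ss:main} gives the main result, and Section~\ref{ss:known} treats known $\beta$.

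\subsection{A test based on two counts}\label{ss:two}

The unknown constants in Corollary~\ref{cor} cancel in a ratio of counts. Let
\[
\tau_t=\frac{\log t}{\pi}\,\Big|\log\frac{N_2}{N_1}\Big|,
\]
with $\tau_t=\infty$ if $N_1N_2=0$.

\begin{theorem}\label{thm:two}
Let $\theta_t\in\Theta$ be such that $(\kappa-1)\log t\to h\in[-\infty,\infty]$. Then
\[
\tau_t\to_d\frac{h}{e^h-1}\,|\mathcal C|,
\]
where $\mathcal C$ is standard Cauchy. The factor $h/(e^h-1)$ is read as $\infty$, $1$ and $0$ at $h=-\infty$, $0$ and $\infty$.
\end{theorem}

At level $\eta$, one rejects $\mathsf H_\infty$ if $\tau_t<\tan(\pi\eta/2)$, and one rejects $\mathsf H_{\rm IACD}$ if $\tau_t\notin[\tan(\pi\eta/4),\cot(\pi\eta/4)]$. Both tests have asymptotic size $\eta$ on $\Theta$. They are consistent against alternatives in $\Theta$ with $|\alpha+\beta-1|\log t\to\infty$, and no parameter has to be estimated.

\subsection{The minimax separation rate}\label{ss:main}

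For $r>0$, let $\Theta_1(r)$ be the set of $\theta\in\Theta$ with $|\alpha+\beta-1|\ge r$ when testing $\mathsf H_{\rm IACD}$, and with $\alpha+\beta\le1-r$ when testing $\mathsf H_\infty$. Let $\Theta_0\subset\Theta$ be the null set. The minimax sum of error probabilities is
\[
\mathcal R_{K,t}(r)=\inf_\varphi\Big\{\sup_{\theta\in\Theta_0}\E_\theta[\varphi]+\sup_{\theta\in\Theta_1(r)}\E_\theta[1-\varphi]\Big\}.
\]
The infimum is over all randomized tests based on $N_1,\dots,N_K$.

\begin{theorem}\label{thm:main}
Suppose that $b(\cdot)$ is not constant on $[a,1-a]$, which holds for all sufficiently small $a$ by Lemma~\ref{lem:stable}. There is $\nu>0$ with the following property. For each $\eta\in(0,1)$ there is $C_\eta<\infty$ such that, for all large $t$, all $2\le K\le t^\nu$ and both null hypotheses,
\begin{equation}
\mathcal R_{K,t}(\rho/C_\eta)\ge1-\eta\qquad\text{and}\qquad\mathcal R_{K,t}(C_\eta\rho)\le\eta,\label{minimax}
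\end{equation}
where $\rho=\rho(K,t)$ is given by (\ref{rate}).
\end{theorem}

For bounded $K$, the rate is attained by $\tau_t$. For larger $K$, a single minimum distance test attains it in all three regimes. Let $\hat G(u)=K^{-1}\#\{k:N_k\ge u\}$. Let $\mathcal G_t^0$ consist of the members of $\mathcal G_t$ with $\kappa=1$ (for $\mathsf H_{\rm IACD}$) or with $\kappa\le1$ (for $\mathsf H_\infty$). The test rejects if
\begin{equation}
\sqrt K\inf_{G\in\mathcal G^0_t}\ \sup_{u>0}|\hat G(u)-G(u)|>q_\eta,\qquad q_\eta=1+\sqrt{\tfrac12\log(4/\eta)} .\label{test}
\end{equation}

\begin{remark}
The lower bound applies to tests that know $f_\varepsilon$. The test (\ref{test}) uses $f_\varepsilon$ only through the bounds $\bar b$ and $\bar\delta$. Further knowledge of the innovation law therefore does not improve the rate.
\end{remark}

\subsection{The case of known $\beta$}\label{ss:known}

The plateau arises because the split of $\alpha+\beta$ into its two terms is unknown.

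\begin{theorem}\label{thm:known}
Fix $\beta_0\in(a,1-a)$ and replace $\Theta$ by $\Theta\cap\{\beta=\beta_0\}$ in the definition of $\mathcal R_{K,t}$. Then the conclusion of Theorem~\ref{thm:main} holds with $\rho=1/(\sqrt K\log t)$ on the whole range $2\le K\le t^\nu$, with no condition on $b(\cdot)$.
\end{theorem}

Here one uses (\ref{test}) with $\mathcal G_t^0=\{G_\theta:\theta\in\Theta_0\}$, which requires $f_\varepsilon$ to be known.

\section{Conclusions}\label{sec:conc}

The hypotheses studied by CMRV can be tested without observing any duration. In the setting of Theorem~\ref{thm:main}, the optimal rate has three regimes, and in the middle one it does not depend on the number of sessions.

Our lower bounds concern independent sessions. They do not cover adjacent bins of one long record, where runs of nearly empty bins may carry further information on $\alpha$. We have not optimized $\nu$ or the constants. Corollary~\ref{cor} shows that the first-order approximation of a count has relative error of order $\log\log t/\log t$, so the finite-sample accuracy of the Cauchy critical values needs separate study.

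\section*{References}

\rf{A\"it-Sahalia, Y. and J. Jacod} (2008) ``Fisher's Information for Discretely Sampled L\'evy Processes,'' \emph{Econometrica}, 76, 727--761.

\rf{Bartkiewicz, K., A. Jakubowski, T. Mikosch and O. Wintenberger} (2011) ``Stable Limits for Sums of Dependent Infinite Variance Random Variables,'' \emph{Probability Theory and Related Fields}, 150, 337--372.

\rf{Brouste, A. and H. Masuda} (2018) ``Efficient Estimation of Stable L\'evy Process with Symmetric Jumps,'' \emph{Statistical Inference for Stochastic Processes}, 21, 289--307.

\rf{Cao, W., C. Hurvich and P. Soulier} (2017) ``Drift in Transaction-Level Asset Price Models,'' \emph{Journal of Time Series Analysis}, 38, 769--790.

\rf{Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt} (2024) ``Tail Behavior of ACD Models and Consequences for Likelihood-Based Estimation,'' \emph{Journal of Econometrics}, 238, 105613.

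\rf{Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt} (2025a) ``A Comment on: Autoregressive Conditional Duration: A New Model for Irregularly Spaced Transaction Data,'' \emph{Econometrica}, 93, 719--729.

\rf{Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt} (2025b) ``Beyond the Mean: Limit Theory and Tests for Infinite-Mean Autoregressive Conditional Durations,'' arXiv:2505.06190.

\rf{de Calan, C., J.-M. Luck, T. M. Nieuwenhuizen and D. Petritis} (1985) ``On the Distribution of a Random Variable Occurring in 1D Disordered Systems,'' \emph{Journal of Physics A}, 18, 501--523.

\rf{Deo, R., C. Hurvich, P. Soulier and Y. Wang} (2009) ``Conditions for the Propagation of Memory Parameter from Durations to Counts and Realized Volatility,'' \emph{Econometric Theory}, 25, 764--792.

\rf{Engle, R. F. and J. R. Russell} (1998) ``Autoregressive Conditional Duration: A New Model for Irregularly Spaced Transaction Data,'' \emph{Econometrica}, 66, 1127--1162.

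\rf{Feller, W.} (1971) \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. New York: Wiley.

\rf{Glaeser, G.} (1963) ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Annales de l'Institut Fourier}, 13, 203--210.

\rf{Gnedin, A., A. Iksanov, P. Negadajlov and U. R\"osler} (2009) ``The Bernoulli Sieve Revisited,'' \emph{Annals of Applied Probability}, 19, 1634--1655.

\rf{Goldie, C. M.} (1991) ``Implicit Renewal Theory and Tails of Solutions of Random Equations,'' \emph{Annals of Applied Probability}, 1, 126--166.

\rf{Guivarc'h, Y. and \'E. Le Page} (2008) ``On Spectral Properties of a Family of Transfer Operators and Convergence to Stable Laws for Affine Random Walks,'' \emph{Ergodic Theory and Dynamical Systems}, 28, 423--446.

\rf{Massart, P.} (1990) ``The Tight Constant in the Dvoretzky--Kiefer--Wolfowitz Inequality,'' \emph{Annals of Probability}, 18, 1269--1283.

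\rf{R\"ollin, A. and N. Ross} (2015) ``Local Limit Theorems via Landau--Kolmogorov Inequalities,'' \emph{Bernoulli}, 21, 851--880.

\rf{Zolotarev, V. M.} (1986) \emph{One-Dimensional Stable Distributions}. Providence: American Mathematical Society.

\appendix
\section*{Appendix}
\section{Proofs of Lemmas \ref{lem:stable} and \ref{lem:count}}

We use repeatedly that, for $|\kappa-1|\le1/10$ and $i+j\le2$,
\begin{equation}
|\partial_\kappa^i\partial_x^jf_\kappa(x)|\le C(1+|x|)^{-3/2-j}.\label{dens}
\end{equation}
To see this, note that $\re\Psi_\kappa(\ii v)\le-|v|^\kappa/C$. The Fourier transform $(\ii v)^j\partial_\kappa^ie^{\Psi_\kappa(\ii v)}$ and its $v$-derivatives therefore decay rapidly at infinity. Also $\Psi_\kappa(s)=\int_0^1s^{1+r\delta}\log s\,dr$. Hence, after subtracting a smooth compactly supported function when $i=0$, the $k$th $v$-derivative of the transform is $O(|v|^{j+1/2-k})$. Split the inversion integral smoothly at $|v|=1/|x|$, and integrate the outer part by parts $j+2$ times. This gives (\ref{dens}).

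\subsection{Proof of Lemma \ref{lem:stable}}

The Mellin continuation in Step 2 goes back to de Calan et al.\ (1985); see also Goldie (1991). The correction factor in Step 3 follows the idea of Guivarc'h and Le Page (2008).

\medskip\noindent\emph{Step 1: a strip with one root.}
The function $m(z)$ is analytic for $0<\re z<2$ and jointly continuous in $(\theta,z)$. It tends to zero as $|\im z|\to\infty$, uniformly in $\theta$ and in $\re z\in[1/2,3/2]$. This is the Riemann--Lebesgue lemma for the exponentially weighted densities of $\log A_i$, which form a compact subset of $L^1$.

Under IACD we have $m(1)=1$, $m'(1)>0$, and $|m(1+\ii y)|<1$ for $y\ne0$. By compactness there is $\gamma\in(0,1/20]$ such that, for all IACD parameters in $\Theta$, the only root of $m(z)=1$ in the strip $|\re z-1|\le\gamma$ is $z=1$.

By Rouch\'e's theorem, for $d$ small and every $\theta\in\Theta$ there is exactly one root in the strip. It is simple and real, so it equals $\kappa$, and we may assume $|\delta|\le\gamma/2$. Moreover, $|m-1|\ge1/C$ on the edges of the strip, on the circle $|z-1|=\gamma$, and on the part of the strip with $|\im z|\ge1$. For $d$ small, $m'$ lies between positive constants on the interval from $1$ to $\kappa$. Since $m(\kappa)-m(1)=1-\alpha-\beta$, the first claim of the lemma follows.

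Put $p=1-\gamma$. By convexity, $\sup_\Theta m(p)<1$. Let $W_i$ be the two-sided stationary solution of $W_{i+1}=1+A_iW_i$. It is distributed as
\[
W=\sum_{j\ge0}\Pi_j,\qquad\Pi_j=A_1\cdots A_j,\qquad\text{and}\qquad\E[W^p]\le\sum_{j\ge0}m(p)^j\le C .
\]

\medskip\noindent\emph{Step 2: the characteristic exponent.}
For imaginary $s$, let $g(s)=\E[e^{-sW}]$ and
\[
\Lambda(s)=\E[g(s(W-1))-g(sW)].
\]
Define $R(z)=\E[W^z-(W-1)^z]$. In the strip,
\[
|W^z-(W-1)^z|\le2W^{\re z}\min(1,|z|/W)\le2|z|^{2\gamma}W^p .
\]
So $R$ is analytic there and $|R(z)|\le C|z|^{2\gamma}$. Since $W_{i+1}-1=A_iW_i$, we have $\E[W^z]=R(z)/(1-m(z))$ on the line $\re z=p$.

For $\re x\ge0$, $x\neq0$, Mellin inversion gives $e^{-x}-1=(2\pi\ii)^{-1}\int_{\re z=p}\Gamma(-z)x^z\,dz$. The integral converges absolutely by Stirling's formula, because $p>1/2$. Fubini's theorem then yields
\[
\Lambda(s)=\frac1{2\pi\ii}\int_{\re z=p}\frac{H(z)s^z}{(z-1)(z-\kappa)}\,dz,\qquad
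H(z)=\frac{\Gamma(2-z)}{z}\,R(z)^2\,\frac{z-\kappa}{m(z)-1}.
\]
The function $H$ is analytic in the strip and positive on its real segment. For $|\im z|\ge1$, the integrand is $O(|s|^{\re z}|\im z|^{-3/2+5\gamma})$. We may therefore move the line of integration to $\re z=1+\gamma$, which gives
\begin{equation}
\Lambda(s)=\Lambda_0(s)+O(|s|^{1+\gamma}),\qquad\Lambda_0(s)=-\frac{H(\kappa)s^\kappa-H(1)s}{\delta}.\label{Lambda}
\end{equation}
Note that $e^{-n\Lambda_0(s)}=\E[e^{-sY_n}]$ for
\begin{equation}
Y_n=B_nZ_\kappa+\frac{nH(1)-B_n}{\delta},\qquad B_n=(nH(\kappa))^{1/\kappa}.\label{Yn}
\end{equation}

\medskip\noindent\emph{Step 3: a recursion.}
Let $s$ be imaginary with $0<|s|\le1/2$. Put $T_n=W_1+\dots+W_n$, with $T_n=0$ for $n\le0$, and $u_n=\E[e^{-sT_n}g(sW_{n+1})]$. The fixed point equation for $W$ gives $g(sw)=e^{-sw}\E[g(sA_1w)]$. Hence
\[
u_{n+1}=u_n-\E[e^{-sT_n}D(W_{n+1})],\qquad D(w)=e^{-sw}\E[g(sA_1w)-g(s+sA_1w)].
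\]
For imaginary $s,s'$ we have $|g(s)-g(s')|\le C|s-s'|^p$. It follows that
\[
|D(w)|\le C|s|^p,\qquad|D(w)-D(w')|\le C|s|^p|w-w'|^p,\qquad\E[D(W)]=\Lambda(s)+O(|s|^{2p}).
\]

Write $W_{n+1}=W^\circ+A_n\cdots A_{n-k+1}W_{n-k+1}$. Then $W^\circ$ is independent of $T_{n-k}$, and $\E|W_{n+1}-W^\circ|^p\le Cm(p)^k$. Also $\E|e^{-sT_n}-e^{-sT_{n-k}}|\le Ck|s|^p$. Replace $(T_n,W_{n+1})$ by $(T_{n-k},W^\circ)$, factorize the expectation, and undo the replacement. Since $\E[e^{-sT_n}]=u_n+O(|s|^p)$, we obtain
\[
\E[e^{-sT_n}D(W_{n+1})]=u_n\Lambda(s)+O\big(k|s|^{2p}+|s|^pm(p)^k\big).
\]

Take $k=\lceil C\log(1/|s|)\rceil$ with $C$ large. As $2p>1+\gamma$ and $|\Lambda_0(s)|\le C|s|^p$, (\ref{Lambda}) gives $u_{n+1}=e^{-\Lambda_0(s)}u_n+O(|s|^{1+\gamma})$. We have $|e^{-\Lambda_0(s)}|\le1$ and $u_0=1+O(|s|^p)$. Iterating,
\begin{equation}
\big|\E[e^{-sT_n}]-\E[e^{-sY_n}]\big|\le C\big(|s|^p+n|s|^{1+\gamma}\big).\label{cf}
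\end{equation}

\medskip\noindent\emph{Step 4: the durations.}
With a stationary start, $\psi_i=\omega W_i$, and summing (\ref{acd}) gives
\[
S_n=\frac\omega\alpha\{(1-\beta)T_n-n+W_{n+1}-W_1\}.
\]
A fixed start adds $(\psi_1-\omega W_1)\sum_{i\le n}\Pi_{i-1}\varepsilon_i$. This term and $W_{n+1}-W_1$ have bounded $p$th moments, so they change the transform by $O(|s|^p)$. Replacing $T_n$ by (\ref{Yn}) produces the centering and scaling in (\ref{BE}), with
\begin{equation}
c_\theta=\frac{\omega(1-\beta)}{\alpha}H(\kappa)^{1/\kappa},\qquad
b_\theta=\frac{H(1)H(\kappa)^{-1/\kappa}-1}{\delta}-\frac{H(\kappa)^{-1/\kappa}}{1-\beta}.\label{cb}
\end{equation}
Step 5 shows that these are continuous, so $c_\theta$ is bounded away from zero.

By (\ref{cf}) and $\kappa\le1+\gamma/2$, the characteristic functions of the normalized $S_n$ and of $Z_\kappa$ differ at $v$ by at most $Cn^{-\gamma/3}(|v|^p+|v|^{1+\gamma})$, for $|v|\le v_0=n^{\gamma/8}$ and $n$ large. Esseen's inequality (Feller, 1971, Section XVI.3) bounds the Kolmogorov distance by the integral over $|v|\le v_0$ of this difference divided by $\pi|v|$, plus $24\sup f_\kappa/(\pi v_0)$. This proves (\ref{BE}) with the bound $Cn^{-\gamma/8}$.

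\medskip\noindent\emph{Step 5: Lipschitz continuity.}
Let $|z-1|\le\gamma$. The derivatives of $\log A_i$ in $\alpha$ and $\beta$ are bounded by $2/a$. So $m(z)$ is Lipschitz in $\theta$, and so is the simple root $\kappa$.

The derivatives of $\Pi_j$ are at most $Cj\Pi_j$, and $W-1\ge a/2$. The derivatives of $W^z-(W-1)^z$ are therefore bounded by
\[
CW^{\gamma-1}\sum_jj\Pi_j\le C\sum_jj\Pi_j^\gamma ,
\]
which has bounded mean because $m(\gamma)\le m(p)^{\gamma/p}$. Applying this bound to the partial sums of $W$ and passing to the limit shows that $R(z)$ is Lipschitz in $\theta$.

Hence $H(z)$ is Lipschitz in $\theta$, uniformly on the circle $|z-1|=\gamma$. By Cauchy's formula the same holds for $H$, $H'$ and $H''$ on $|z-1|\le\gamma/2$. The first term of $b_\theta$ is the average of the derivative of $H(1)H(z)^{-1/z}$ between $1$ and $\kappa$. So $c_\theta$ and $b_\theta$ are Lipschitz.

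\medskip\noindent\emph{Step 6: the integrated case.}
Now $R(1)=1$ and $H(1)=1/m'(1)$. With $\gamma_e$ denoting Euler's constant, (\ref{cb}) becomes $c_\theta=\omega/m'(1)$ and
\[
b(\alpha)=1-\gamma_e-\log m'(1)-2R'(1)+\frac{m''(1)}{2m'(1)}-\frac{m'(1)}\alpha .
\]
Let $\alpha\le1/2$, so that $A_1=1+\alpha(\varepsilon_1-1)\ge1/2$. With constants that do not depend on $a$,
\[
m'(1)=\E[A_1\log A_1-A_1+1]\ge\alpha^2/C,\qquad m''(1)\le\E[(A_1-1)^2]\le C\alpha^2,
\]
and $-\E[\log A_1]=\E[A_1-1-\log A_1]\le C\alpha^2$. Next,
\[
\E[1/W]\le\E[\log W-\log(W-1)]=-\E[\log A_1]\le C\alpha^2 .
\]
By Jensen's inequality,
\[
R'(1)=\E[W\log W-(W-1)\log(W-1)]\ge\E[\log W]\ge-2\log\alpha-C .
\]
Thus $b(\alpha)\le2\log\alpha+C$, which tends to $-\infty$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:count}}

\emph{Step 1: the class $\mathcal G_t$.}
Let (\ref{class}) hold and put $x=\xi\log M$. Two equivalent forms of (\ref{ell}) are
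\begin{equation}
\frac{\ell}{\log M}=\frac{(1+b\delta)e^x-1}{\kappa x},\qquad
\ell-\log M-b=\Big(\frac{e^x-1}{x}-1\Big)\log M+(b-1)(e^x-1).\label{forms}
\end{equation}
For $|x|\le3$, the ratio of $(e^x-1)/x-1$ to $x$ lies between positive constants, and we use the second form. By the first form, $\ell\ge2\log M$ if $x>3$, and $1\le\ell\le\frac12\log M$ if $x<-3$. For large $t$ we conclude that $1\le\ell\le t^{1/10}$, that $\ell-\log M-b$ has the sign of $\delta$, and that
\begin{equation}
\begin{aligned}
|\ell-\log M-b|&\ge C^{-1}\min(|\delta|L^2,L),\\
|\ell-\log M-b|&\le C|\delta|L^2\qquad\text{if }|\delta|L\le1 .
\end{aligned}\label{link}
\end{equation}

Write $\zeta=\zeta_{\kappa,\ell}$. Since $1+\delta\ell=(1+b\delta)M^\xi>0$,
\begin{equation}
-\kappa\zeta'(y)=\ell e^{-y/\kappa}+(1+\delta\ell)e^{\xi y}>0 .\label{zprime}
\end{equation}
Thus $\zeta$ decreases from $\infty$ to the lower end of the support of $Z_\kappa$, and $G$ is the survival function of a positive variable $V$.

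The two terms of $\zeta$ in (\ref{G}) have the same sign. Differentiating them separately gives $|\zeta'|\le C(\ell+|\zeta|)$. By (\ref{dens}), the density of $\log(V/M)$ satisfies
\begin{equation}
|\zeta'(y)|f_\kappa(\zeta(y))\le C\ell .\label{bdens}
\end{equation}
Since $\E[e^{-Z_\kappa}]=1$, Markov's inequality gives
\begin{equation}
\PP(V>eM)\le e^{\zeta(1)}\le e^{-\ell/2}.\label{tail}
\end{equation}

\medskip\noindent\emph{Step 2: part (i).}
The left side of (\ref{M}) is below $t$ at $M=t^{1/2}$ and above $t$ at $M=t^2$, so a solution exists. Substituting (\ref{ell}) and (\ref{M}) shows that
\[
\zeta(\log(n/M))=n^{-1/\kappa}\Big\{\frac t{c_\theta}-\frac{n-n^{1/\kappa}}\delta-b_\theta n\Big\}.
\]
As $\{n(t)\ge n\}=\{S_n\le t\}$, (\ref{BE}) proves (i) at integers $u\ge t^{1/4}$. Between such integers $G_\theta$ varies by at most $C\ell t^{-1/4}$, by (\ref{bdens}). At $u=\lceil t^{1/4}\rceil$ we have $\zeta\ge t^{1/5}$, so $1-G_\theta(u)\le Ct^{-1/10}$ by (\ref{dens}). Monotonicity covers smaller $u$.

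\medskip\noindent\emph{Step 3: small delays do not change the law of a count.}
Let $|\delta|\le1/L$. Fix $\vartheta\in(0,1/16)$ such that the error in (i) is $O(t^{-16\vartheta})$, and put $p'=1-\vartheta/2$. For large $t$, $m(p')$ is bounded away from one, so that
\begin{equation}
\E[\psi_i^{p'}]\le C,\qquad\E[S_n^{p'}]\le Cn .\label{mom}
\end{equation}
Let $\psi^0_i$, $S^0_n$ and $n^0(t)$ refer to the recursion started at $\psi_1^0=0$.

\smallskip
\emph{Claim.} Let $(\Delta,\psi_1)$ be nonnegative and independent of $(\varepsilon_i)_{i\ge1}$. Suppose that $\E[\psi_1^{p'}]\le C$ and that $\PP(\Delta>t^{1-4\vartheta})$ is polynomially small. Then the total variation distance between $\#\{n\ge1:\Delta+S_n\le t\}$ and $n^0(t)$ is polynomially small.

\smallskip
The idea is to absorb the delay into the innovation of one very long duration. Put $j_0=\lceil L^2\rceil$, $n_0=\lceil t^{1-\vartheta}\rceil$ and $Q=t^{1-2\vartheta}$. Let $I$ be the first $i>j_0$ with $\psi_i^0\ge Q$.

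We first show that $\PP(I>n_0)$ is polynomially small. Under the law tilted by $A_i^\kappa$, $\log A_i$ has mean $m'(\kappa)\ge1/C$ and bounded variance. Let $k=\lceil(\log(Q/a)+L^{2/3})/m'(\kappa)\rceil$. By Chebyshev's inequality, $\log\Pi_k-\log(Q/a)\in[0,3L^{2/3}]$ with tilted probability at least $1/2$. Undoing the tilt gives
\[
\PP(\Pi_k\ge Q/a)\ge t^{-1+2\vartheta-o(1)} .
\]
There are $t^{1-\vartheta-o(1)}$ disjoint blocks of length $k$ strictly between $j_0$ and $n_0$. Since $\psi^0_{i+k}\ge aA_i\cdots A_{i+k-1}$ for $i\ge2$, independence gives $\PP(I>n_0)\le\exp(-t^{\vartheta-o(1)})$.

Next define
\[
\sigma=\Delta+\psi_1\sum_{i\le j_0}\Pi_{i-1}\varepsilon_i,\qquad
B=\psi^0_I\Big(1+\alpha\sum_{i>I}A_{I+1}\cdots A_{i-1}\varepsilon_i\Big)\ge Q .
\]
The event $\mathcal E=\{I\le n_0,\ \sigma\le2t^{1-4\vartheta}\}$ fails with polynomially small probability. On $\mathcal E$, let $\varepsilon'$ be the sequence $\varepsilon$ with $\varepsilon_I$ increased by $\sigma/B$. Off $\mathcal E$, let $\varepsilon'=\varepsilon$. The event $\{I=i\}$ does not involve $\varepsilon_i$, and on it neither do $\sigma$ and $B$. Conditioning on all other variables and using (\ref{holder}), we see that the laws of $\varepsilon'$ and $\varepsilon$ are within $Ct^{-2\vartheta\lambda}$ in total variation.

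It remains to show that $n^0(t)$ computed from $\varepsilon'$ equals the delayed count, except with polynomially small probability. The sum $S_n^0$ is affine in $\varepsilon_I$, and its slope is $B$ with the series cut at $i=n$. Also $S_n=S_n^0+\psi_1\sum_{i\le n}\Pi_{i-1}\varepsilon_i$. On $\mathcal E$, for all $n\ge n_0+j_0$, it follows that
\[
|\Delta+S_n-S_n^0(\varepsilon')|\le\psi_1\sum_{i>j_0}\Pi_{i-1}\varepsilon_i+t\sum_{i>I+j_0}A_{I+1}\cdots A_{i-1}\varepsilon_i .
\]
The right side has $p$th moment at most $Ct\,m(p)^{j_0}$. So it is at most $w=\exp(-L^{3/2})$, except with polynomially small probability.

When this bound holds, the two counts agree unless one of three events occurs.
\begin{itemize}
\item $\Delta+S_{n_0+j_0}>t-1$. Its probability is polynomially small by (\ref{mom}).
\item $S_{\lfloor t^2\rfloor}\le t+1$. Its probability is polynomially small by Chebyshev's inequality, since $x_i\ge a\varepsilon_i$ for $i\ge2$.
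\item $|\Delta+S_n-t|\le w$ for some $2\le n\le t^2$. Its probability is at most $Ct^2w^\lambda$, since (\ref{holder}) makes the distribution function of $\varepsilon_n$ H\"older continuous.
\end{itemize}
This proves the claim.

\medskip\noindent\emph{Step 4: part (ii).}
We combine Kolmogorov distance with shift invariance, in the spirit of R\"ollin and Ross (2015). Let $J=\lceil t^{1-8\vartheta}\rceil$ and $0\le j<J$. By (\ref{mom}), the claim applies to the pair $(S_j,\psi_{j+1})$ and the innovations after $j$, uniformly in $j$. On $\{S_j\le t\}$ the delayed count is $n(t)-j$. So all the variables $n(t)-j$ are polynomially close to $n^0(t)$ in total variation. With $U$ independent and uniform on $\{0,\dots,J-1\}$, $n(t)$ is therefore polynomially close to $n(t)-U$.

Now $\PP(n(t)-U=k)=J^{-1}\PP(k\le n(t)<k+J)$, and the same formula holds for $\lfloor V\rfloor$. By (i),
\[
\sum_{-J<k\le t}\big|\PP(n(t)-U=k)-\PP(\lfloor V\rfloor-U=k)\big|\le Ct^{1-16\vartheta}/J\le Ct^{-8\vartheta}.
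\]
For $|\delta|\le1/L$, (\ref{forms}) and (\ref{M}) give $\ell\ge L/C$ and $M\le Ct/L$. By (\ref{tail}) and (i), both laws put polynomially small mass on $k>t$.\hfill$\square$

\section{Proofs of Corollary \ref{cor} and Theorems \ref{thm:two}--\ref{thm:known}}

\subsection{Proof of Corollary \ref{cor} and Theorem \ref{thm:two}}

If $\ell\to\infty$, then $\zeta_{\kappa,\ell}(-x/\ell)\to x$ for each $x$. By Lemma~\ref{lem:count}(i), along any sequence with $\ell\to\infty$ and $\kappa\to\kappa_0$,
\begin{equation}
-\ell\log(n(t)/M)\to_dZ_{\kappa_0}.\label{weak}
\end{equation}
Under IACD we have $\ell=b(\alpha)+\log M$ and $c_0M\ell=t$. Hence $\ell=L-\log L-\log c_0+b(\alpha)+o(1)$. Since $c_0n(t)L/t=(L/\ell)\,n(t)/M$, the corollary follows from (\ref{weak}).

We turn to the theorem. If $h$ is finite, then $\ell$ is of order $L$ and $\log M/L\to1$ by (\ref{M}). So $\ell/L\to(e^h-1)/h$ by (\ref{forms}). The difference of two independent copies of $Z_1$ has characteristic function $e^{-\pi|v|}$, and is thus distributed as $\pi\mathcal C$. Now (\ref{weak}) gives the result.

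If $h=\infty$, then $\ell/L\to\infty$ by (\ref{forms}). Applying (\ref{weak}) along subsequences gives $\tau_t\to_p0$.

If $h=-\infty$, then $\ell\le1/|\delta|=o(L)$. By (\ref{bdens}) and Lemma~\ref{lem:count}(i), the probability that $\log N_2$ falls in an interval of length $O(1/L)$ tends to zero, uniformly in the position of the interval. Conditioning on $N_1$ gives $\tau_t\to_p\infty$.\hfill$\square$

\subsection{Two distance bounds}

In this subsection $G,G_*\in\mathcal G_t$ have parameters $(\kappa,M,\ell)$ and $(\kappa_*,M_*,\ell_*)$.

\begin{lemma}\label{lem:ks}
There is $C$ such that, whenever $\ell\ge C$,
\[
\sup_u|G(u)-G_*(u)|\ge C^{-1}\min\big\{1,\ |\kappa_*-\kappa|+|\ell_*/\ell-1|+\ell\,|\log(M_*/M)|\big\}.
\]
\end{lemma}

\noindent\emph{Proof.} Put $\epsilon=1/\ell$, $\sigma=\ell_*/\ell$ and $\mu=\ell\log(M_*/M)$. At $u=Me^{-x/\ell}$,
\[
G_*(u)=\Phi(x;\kappa_*,\sigma,\mu,\epsilon):=F_{\kappa_*}\big(\zeta_{\kappa_*,\sigma/\epsilon}(-\epsilon(x+\mu))\big),\qquad G(u)=\Phi(x;\kappa,1,0,\epsilon).
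\]
By (\ref{G}) and (\ref{dens}), $\Phi$ extends to a $C^1$ function at $\epsilon=0$, where it equals $F_{\kappa_*}(\sigma(x+\mu))$.

Suppose that the lemma fails. Then there is a sequence with $\epsilon\to0$ along which the supremum is $o(1)$ times the minimum. We may assume $\kappa\to\kappa_0$ and $\kappa_*\to\kappa_1$. As monotone functions of $x$, both $G$ and $G_*$ converge uniformly to $F_{\kappa_0}$.

At $x=-\mu$ we have $G_*=F_{\kappa_*}(0)$, which is bounded away from $0$ and $1$. So $\mu$ is bounded. Evaluating at $x=1-\mu$ then shows that $\sigma$ is bounded. Any limit point $(\sigma_0,\mu_0)$ satisfies $F_{\kappa_1}(\sigma_0(x+\mu_0))=F_{\kappa_0}(x)$ for all $x$. Hence $\sigma_0>0$, and comparing characteristic functions gives $\kappa_1=\kappa_0$, $\sigma_0=1$ and $\mu_0=0$.

Along a subsequence, the direction of $(\kappa_*-\kappa,\sigma-1,\mu)$ converges to a unit vector $(v_1,v_2,v_3)$. The mean value theorem gives, at $\kappa=\kappa_0$ and for all $x$,
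\[
v_1\partial_\kappa F_\kappa(x)+v_2xf_\kappa(x)+v_3f_\kappa(x)=0 .
\]
Differentiate in $x$ and take Fourier transforms. This gives $v_1\partial_\kappa\Psi_\kappa(s)-v_2s\Psi_\kappa'(s)+v_3s=0$ for imaginary $s\ne0$. For $\kappa_0\ne1$ these three functions span the same space as $s^{\kappa_0}\log s$, $s^{\kappa_0}$ and $s$. For $\kappa_0=1$ they span the same space as $s\log^2s$, $s\log s$ and $s$. In both cases they are linearly independent, a contradiction.\hfill$\square$

\begin{lemma}\label{lem:hell}
Let $M_*=M$, $\ell\ge3$ and $|\log(\ell_*/\ell)|\le1/2$. The squared Hellinger distance between $G$ and $G_*$ is at most
\[
C\{(\kappa_*-\kappa)^2+\log^2(\ell_*/\ell)\}+2e^{-\ell/4}.
\]
\end{lemma}

\noindent\emph{Proof.} We work with $y=\log(u/M)$. By (\ref{tail}), the region $y>1$ contributes at most $2e^{-\ell/4}$. For $y\le1$ define
\[
q(y;k,w)=-\zeta'(y)f_k(\zeta(y)),\qquad\zeta=\zeta_{k,\ell e^w},\qquad|k-1|\le1/10,\quad|w|\le1 .
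\]
The identity in (\ref{zprime}) reads $-k\zeta'(y)=e^{-y/k}\{\ell e^w(1+(k-1)e^y)+e^y\}$. So, for $y\le1$, $-\zeta'$ is positive and of order $\ell e^{-y/k}$ on the whole rectangle. In particular $q\ge0$.

The derivatives of order $j\le2$ of $\zeta$ and $\zeta'$ in $(k,w)$ are bounded by $C(1+|y|)^j|\zeta|$ and $C(1+|y|)^j|\zeta'|$, respectively. For $\zeta$ this uses that its two terms have the same sign, the second being $-k^{-1}\int_0^ye^{(1-1/k)v}dv$. Also $|\zeta|\ge\ell|y|/C$ for $|y|\le1$, and $\zeta\ge\ell e^{-y/k}/C$ for $y<-1$. By (\ref{dens}), the first and second derivatives of $q$ in $(k,w)$ are bounded on the rectangle by
\[
B(y)=\begin{cases}C\ell(1+\ell|y|)^{-3/2},&|y|\le1,\\ C(1+|y|)^2e^{y/3},&y<-1.\end{cases}
\]
The integral of $B$ is bounded uniformly in $\ell$.

We now use the argument of Glaeser (1963), which needs no lower bound on $q$. Fix $y$ and a point with $|k-1|\le1/20$ and $|w|\le1/2$. Let $\dot q$ be either partial derivative there. Move a distance $h=|\dot q|/(20B)\le1/20$ in the direction in which $q$ decreases. Taylor's theorem gives $0\le q-h|\dot q|+h^2B/2$, and hence $\dot q^2\le40Bq$.

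Thus $\sqrt q$ is Lipschitz in $(k,w)$ on the smaller rectangle, with constant $C\sqrt{B(y)}$. Squaring and integrating over $y\le1$ proves the lemma.\hfill$\square$

\subsection{Lower bounds in Theorems \ref{thm:main} and \ref{thm:known}}

It suffices to find $\theta_0,\theta_1\in\Theta$, with $\alpha+\beta$ equal to $1$ and $1-r$ respectively, whose data distributions are within $\eta$ in total variation. Such a pair serves for both null hypotheses.

Let $\delta$ refer to $\theta_1$, so that $0<\delta\le Cr$. Suppose that $\delta\le1/L$, that the two parameters share the same $M$, and that $|\log(\ell_1/\ell_0)|\le1/2$. The passage from $V$ to $\lfloor V\rfloor-U$ does not depend on $\theta$, so it cannot increase total variation. Squared Hellinger distances are subadditive over independent coordinates, and $\ell_0\ge L/3$. By Lemmas~\ref{lem:count}(ii) and~\ref{lem:hell}, the total variation distance between the two laws of $(N_1,\dots,N_K)$ is at most
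\begin{equation}
C\sqrt K\{r+|\log(\ell_1/\ell_0)|\}+o(1).\label{TV}
\end{equation}
The $o(1)$ term is uniform in $K\le t^\nu$, provided that $\nu$ is small enough. Below, $\epsilon>0$ is a small constant.

\medskip\noindent\emph{First construction.}
Let $r=\epsilon/(\sqrt KL)$ and $\theta_0=(1,1-\beta_0,\beta_0)'$, with $\beta_0=1/2$ in the case of Theorem~\ref{thm:main}. Let $M$ and $\ell_0$ belong to $\theta_0$. Take $\theta_1=(\omega_1,1-\beta_0-r,\beta_0)'$.

The values of $\kappa$ and $b$ at $\theta_1$ do not depend on $\omega_1$. Together with $M$ they determine $\ell_1$ through (\ref{ell}). By (\ref{link}) and the Lipschitz property of $b_\theta$, we have $\ell_1/\ell_0=1+O(rL)$. Choose $\omega_1$ so that (\ref{M}) holds. Then
\[
c_{\theta_1}/c_{\theta_0}=M^\xi\ell_0/\ell_1=1+O(\epsilon),
\]
so $\omega_1\in[1/2,2]$ and $\theta_1\in\Theta$. The bound (\ref{TV}) is $C\epsilon+o(1)$, which is below $\eta$ for small $\epsilon$ and large $t$. This proves the lower bound in Theorem~\ref{thm:known}, and in Theorem~\ref{thm:main} for $K\le L^2$.

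\medskip\noindent\emph{Second construction.}
Let $K\ge L^2$ and $r=\epsilon\min(L^{-2},K^{-1/2})$. Choose an interval $\mathcal I\subset[a,1-a]$ on which $b(\cdot)$ is not constant. Take it so short that, under IACD, $m'(1)$ varies on it by a factor of at most $3/2$. Pick $\alpha_1\in\mathcal I$ with $b(\alpha_1)$ in the interior of $b(\mathcal I)$.

Let $\theta_1=(1,\alpha_1,1-\alpha_1-r)'$, with parameters $M$ and $\ell_1$. By (\ref{link}),
\[
\ell_1-\log M=b(\alpha_1)+O(\epsilon).
\]
For small $\epsilon$ there is thus $\alpha_0\in\mathcal I$ with $b(\alpha_0)=\ell_1-\log M$. Let $\theta_0=(\omega_0,\alpha_0,1-\alpha_0)'$, with $\omega_0$ chosen so that $c_{\theta_0}M\ell_1=t$. Then $c_{\theta_0}/c_{\theta_1}=M^{-\xi}\to1$, so $\omega_0\in[1/2,2]$ for large $t$.

The integrated parameter $\theta_0$ now has exactly the same $M$ and $\ell$ as $\theta_1$. The bound (\ref{TV}) is therefore $C\sqrt Kr+o(1)\le C\epsilon+o(1)$. This proves the lower bound in the two remaining regimes.\hfill$\square$

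\subsection{Upper bounds in Theorems \ref{thm:main} and \ref{thm:known}}

\emph{Step 1: separation.}
Let $G,G_*\in\mathcal G_t$ have $\kappa\ge1\ge\kappa_*$, and let $b,b_*$ be their values in (\ref{class}). Put $\Delta=\kappa-\kappa_*$ and $D=\sup_u|G(u)-G_*(u)|$. We claim that, for large $t$,
\begin{equation}
CD\ge\Delta\qquad\text{and}\qquad CD\ge\min(\Delta L,1)-C|b-b_*|/L .\label{sep}
\end{equation}
By (\ref{link}), $\ell\ge L/3$ and $\ell_*\le3L$, so Lemma~\ref{lem:ks} applies. If the minimum in that lemma exceeds $1/2$, then (\ref{sep}) is immediate. Otherwise $\ell\le2\ell_*\le6L$ and
\[
\Delta\le CD,\qquad|\ell-\ell_*|\le CDL,\qquad|\log(M/M_*)|\le CD .
\]
On the other hand, (\ref{link}) applied to both members gives
\[
(\ell-\log M-b)-(\ell_*-\log M_*-b_*)\ge C^{-1}\min(\Delta L^2,L).
\]
Combining the last two displays proves (\ref{sep}).

Now let one member be $G_\theta$ with $\theta\in\Theta_1(C_\eta\rho)$, and let the other belong to $\mathcal G^0_t$. One of their tail indices is at least one and the other is at most one, and $\Delta\ge C_\eta\rho/C$. For $C_\eta$ and $t$ large we obtain
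\begin{equation}
\sqrt KD\ge C^{-1}\min(C_\eta,\sqrt K),\label{sep2}
\end{equation}
with $C$ not depending on $C_\eta$. There are three cases.
\begin{itemize}
\item In Theorem~\ref{thm:main} with $K\ge L^4$, use the first inequality in (\ref{sep}).
\item In Theorem~\ref{thm:main} with $K<L^4$, we have $\rho L\ge\max(K^{-1/2},L^{-1})$. Use the second inequality, in which the term $C|b-b_*|/L\le2C\bar b/L$ is absorbed.
\item In Theorem~\ref{thm:known}, both members come from parameters with $\beta=\beta_0$. Lemma~\ref{lem:stable} gives $|b-b_*|\le C\Delta$, so this term is absorbed for every $K$.
\end{itemize}

\medskip\noindent\emph{Step 2: large $K$.}
Massart's (1990) inequality states that the empirical distribution function of $K$ i.i.d.\ variables deviates from the true one by more than $x/\sqrt K$ with probability at most $2e^{-2x^2}$. For $\nu$ small and $t$ large, the error in Lemma~\ref{lem:count}(i) is at most $1/\sqrt K$. Hence, under any $\theta\in\Theta$,
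\[
\PP\Big(\sqrt K\sup_u|\hat G(u)-G_\theta(u)|\le q_\eta\Big)\ge1-\eta/2 .
\]
Under the null, $G_\theta\in\mathcal G_t^0$, so the test (\ref{test}) accepts on this event. Under the alternative it rejects on this event, provided that the right side of (\ref{sep2}) exceeds $2q_\eta$. This holds if $C_\eta$ is large and $K\ge K_\eta$, for a constant $K_\eta$.

\medskip\noindent\emph{Step 3: bounded $K$.}
For $2\le K<K_\eta$, use the test based on $\tau_t$ at level $\eta/3$. Alternatives in $\Theta_1(C_\eta\rho)$ satisfy $|\delta|L\ge C_\eta/(C\sqrt{K_\eta})$. Every sequence in $\Theta$ has a subsequence along which $\delta L$ converges in $[-\infty,\infty]$. By Theorem~\ref{thm:two}, the maximal rejection probability under the null tends to $\eta/3$. For $C_\eta$ large, the same theorem shows that the maximal acceptance probability under the alternative has limit superior at most $\eta/3$. This completes the proof of (\ref{minimax}) in both theorems.\hfill$\square$

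\end{document}
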